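\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{notation}[definition]{Notation}
\newtheorem{example}[definition]{Example}
\newtheorem{claim}[definition]{Claim}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newenvironment{proof}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}
\def\sem#1{[\![ #1 ]\!]}

\title{Completeness for Dual Operators in Stratified Institutions:
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantifiers and modalities can be treated uniformly as erosions and dilations in stratified institutions. Aiguier and Bloch gave a Hilbert system for such operators, with two semantically specified axiom schemes, and stated an abstract completeness theorem for it (arXiv:1710.05661, October 2017). This paper shows that the statement is false, already for one premise and one propositional variable, and gives a short proof of a corrected one. When there is at least one pair of operators, completeness is equivalent to a form of compactness. For erosions by non-empty structuring elements, this property follows from closure of the models under suitable products and restrictions. Completeness of the system is then obtained, for arbitrary premises and conclusions, in all the propositional, first-order, Kripke, topological and metric logics to which the original statement was applied.
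\end{abstract}

\noindent
{\small {\bf Keywords:} Stratified institutions, dual operators, erosion, completeness, compactness, ultrafilters.}

\section{Introduction}

Completeness theorems for different logics often have similar proofs, and abstract model theory seeks the hypotheses that make a common proof possible. Institutions~\cite{GB92} provide a setting for this question. Their stratified version~\cite{AD07} evaluates formulas at states, which may be variable assignments, possible worlds or points of a space. In this setting, Aiguier and Bloch~\cite{AB17} presented the pairs $\forall,\exists$ and $\Box,\Diamond$ as morphological erosions and dilations, and gave them a single Hilbert system. Their main result, Theorem~4.20 of~\cite{AB17}, asserts that, under an assumption on ``basic models'', the system derives every semantic consequence whose negation is ``invariant''. The argument is of Henkin's type. It goes through a deduction theorem, a Lindenbaum lemma and a truth lemma for basic models.

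Our purpose is to obtain completeness more simply. This cannot be done for the statement as printed, because {\em that statement is false}: modal logic on finite intervals of integers meets all its hypotheses and violates its conclusion.\footnote{All references to~\cite{AB17} are to the arXiv version of October 2017. A journal version appeared in the {\em Journal of Applied Non-Classical Logics} in 2019. We have not compared the two texts and make no claim about the later one.} We prove instead the following results. The first two assume that there is at least one pair of operators or, failing that, that valid formulas are derivable.
\begin{itemize}
\item The system is complete for a conclusion $\varphi$ exactly when $\neg\varphi$ has a compactness property, which we call the limit property (Theorem~\ref{criterion}). This covers every institution in which the original conclusion is true.
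\item If the operators come from non-empty structuring elements, and models are closed under suitable products and restrictions, the system is complete for all formulas (Theorem~\ref{completeness}).
\item The system is complete in each concrete logic for which this is claimed in~\cite{AB17}, without the restrictions imposed there on the conclusion (Corollary~\ref{all logics}).
\end{itemize}

The simplification starts from an observation on the Instantiation scheme of~\cite{AB17}. Its side condition is semantic, and this gives every valid formula a derivation of four lines. Only the premises remain to be dealt with, and one product of models does this for quantifiers and Kripke modalities together. For the same reason, our results concern the system of~\cite{AB17} and do not reprove the completeness of the usual recursive axiomatizations.

The other ingredients are classical. That compactness separates weak from strong completeness is well known (see e.g.~\cite[Fact~2.1]{GH19}). So is the reduction of global to local modal consequence by prefixing boxes to the premises and passing to a generated submodel~\cite{BRV01,Kra99,Wen19}. Our product is the ultraproduct~\cite{Los55,FMS62} without its quotient. Ultraproducts and compactness in stratified institutions are due to Diaconescu~\cite{Dia17}, whose work is the closest to Section~\ref{structuring}. We prove all that we use, apart from the existence of ultrafilters. In particular, no lemma of~\cite{AB17} and no completeness or compactness theorem is assumed.

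\medskip
Section~\ref{prelim} fixes the setting and recalls the original statement. Section~\ref{derivability} describes derivability and deduces the criterion and the counterexample. Section~\ref{complete} proves completeness, first for structuring elements and then for topological and metric models.

\section{Stratified institutions with dual operators}
\label{prelim}

\subsection{Models, states and formulas}

All our arguments take place over a fixed signature $\Sigma$, so we recall only the corresponding part of a stratified institution (see~\cite{AB17,AD07} for change of signature). It consists of a set $Sen(\Sigma)$ of formulas, a category $Mod(\Sigma)$ of models, a set $\sem{M}$ of states depending functorially on the model $M$, and a satisfaction relation $M\models^\eta\varphi$ for $\eta\in\sem{M}$.

\begin{notation}
We put $\sem{M}(\varphi)=\{\eta\in\sem{M}\mid M\models^\eta\varphi\}$, and write $M\models\varphi$ when this set is $\sem{M}$. A set of formulas is satisfied when all its members are. We write $\Gamma\models\varphi$ when $M\models\Gamma$ implies $M\models\varphi$ for every $M$, and call $\varphi$ {\bf valid} when $\emptyset\models\varphi$. A set of formulas is {\bf finitely satisfiable} when each of its finite subsets holds at some state of some model.
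\end{notation}

{\bf Framework.} Formulas are generated from a set $Sen^{base}(\Sigma)$ of base formulas by the Boolean connectives, read classically at each state, and by unary operators $E^i$ and $D^i$ for $i\in I$. We require that $\varphi\models E^i(\varphi)$, and that the following schemes be valid:
\begin{itemize}
\item {\em Duality:} $E^i(\varphi)\Leftrightarrow\neg D^i(\neg\varphi)$;
\item {\em Distribution:} $E^i(\varphi\Rightarrow\psi)\Rightarrow(E^i(\varphi)\Rightarrow E^i(\psi))$.
\end{itemize}
As for any dual pair, $D^i(\varphi)$ has the meaning of $\neg E^i(\neg\varphi)$, so it needs no separate case in inductions. These conditions are all part of the setting of~\cite[Section~4.4]{AB17}.

\begin{example}
The logics considered in~\cite{AB17} are the following.
\begin{description}
\item[PL] Propositional logic. Models are valuations, each with one state, and $I=\emptyset$.
\item[FOL] Many-sorted first-order logic, with atoms $p(t_1,\ldots,t_n)$ as base formulas. Here $I$ is the set of variables, states are assignments, and $E^x$ is $\forall x$.
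\item[MPL] Modal logic on Kripke models. States are worlds, and $\Box\varphi$ holds at a world when $\varphi$ holds at all its successors. We write $\mathsf{T}$, $\mathsf{B}$, $\mathsf{S4}$, $\mathsf{S5}$ and $\mathsf{D}$ for the restrictions to reflexive relations, reflexive symmetric relations, preorders, equivalences, and relations in which every world has a successor, respectively.
\item[TMPL, MMPL] Modal logic on topological spaces and on metric spaces, respectively. States are points, and $\sem{M}(\Box\varphi)$ is the interior of $\sem{M}(\varphi)$.
\end{description}
\end{example}

\subsection{The entailment system}

Following~\cite{AB17}, call $\varphi'$ an {\bf instance} of $\varphi$ for $i$ if $\sem{M}(E^i(\varphi))\subseteq\sem{M}(\varphi')$ for all $M$. Call $\varphi$ {\bf invariant} if $\sem{M}(\varphi)\subseteq\sem{M}(E^i(\varphi))$ for all $M$ and $i$.

\begin{definition}[Derivability~\cite{AB17}]
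The axioms are the substitution instances of propositional tautologies, Duality, Distribution, and:
\begin{itemize}
\item Instantiation: $E^i(\varphi)\Rightarrow\varphi'$, for each instance $\varphi'$ of $\varphi$ for $i$;
\item Invariability: $\varphi\Rightarrow E^i(\varphi)$, for each invariant $\varphi$.
\end{itemize}
We write $\Gamma\vdash\varphi$ if $\varphi$ is obtained from $\Gamma$ and the axioms by finitely many uses of Modus Ponens and Necessity (from $\psi$ infer $E^i(\psi)$). A formula is {\bf derivable} if $\emptyset\vdash\varphi$.
\end{definition}

The axioms are valid and the rules preserve truth in a model, so $\Gamma\vdash\varphi$ implies $\Gamma\models\varphi$.

One more notion is needed, only to quote the original statement. A set $A$ of formulas is {\bf basic} if there is a model $M_A$ with a state $\eta_A$ such that, for all $M$ and $\eta$, we have $M\models^\eta A$ exactly when some morphism $M_A\to M$ sends $\eta_A$ to $\eta$.

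\begin{claim}[Theorem 4.20 of~\cite{AB17}, refuted below]
\label{original}
Suppose that:
\begin{enumerate}
\item all formulas $E^i(\psi)\Rightarrow\psi$ and $\psi\Rightarrow D^i(\psi)$ are valid;
\item $Sen^{base}(\Sigma)$ is basic;
\item for each basic $A\subseteq Sen^{base}(\Sigma)$, the pair $(M_A,\eta_A)$ can be chosen so that, for all $i$ and $\psi$, there is a set $Inst_i(\psi)$ of instances of $\psi$ for $i$, none with more connectives and operators than $\psi$, for which $M_A\models^{\eta_A}Inst_i(\psi)$ implies $M_A\models^{\eta_A}E^i(\psi)$.
\end{enumerate}
Then $\Gamma\models\varphi$ implies $\Gamma\vdash\varphi$ whenever $\neg\varphi$ is invariant.
\end{claim}

\section{Derivability and finite satisfiability}
\label{derivability}

\subsection{A criterion for completeness}

\begin{lemma}
\label{valid}
If $I\neq\emptyset$, every valid formula is derivable. The same holds in {\bf PL}.
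\end{lemma}

\begin{proof}
Let $\varphi$ be valid, let $i\in I$, and let $\top$ be the axiom $\varphi\Rightarrow\varphi$. As $\varphi$ holds at all states, it is an instance of $\top$ for $i$. Hence
$$\top,\qquad E^i(\top),\qquad E^i(\top)\Rightarrow\varphi,\qquad\varphi$$
is a derivation, by Necessity, Instantiation and Modus Ponens. In {\bf PL}, valid formulas are axioms.
\end{proof}

For a set $\Gamma$ of formulas, let $\Gamma^*$ be the least set containing $\Gamma$ and closed under all the $E^i$.

\begin{proposition}
\label{description}
Suppose that valid formulas are derivable. Then $\Gamma\vdash\varphi$ if and only if $\Gamma^*\cup\{\neg\varphi\}$ is not finitely satisfiable.
\end{proposition}

\begin{proof}
The second condition says that, for some $n\geq0$ and $\delta_1,\ldots,\delta_n\in\Gamma^*$, the formula
\begin{equation}
\label{chain}
\delta_1\Rightarrow(\delta_2\Rightarrow\cdots(\delta_n\Rightarrow\varphi)\cdots)
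\end{equation}
is valid. If so, it is derivable. Necessity gives $\Gamma\vdash\delta_k$ for each $k$, and Modus Ponens gives $\Gamma\vdash\varphi$.

For the converse, we find the list of the $\delta_k$ by induction on the derivation. For an axiom take the empty list, and for $\varphi\in\Gamma$ take $\varphi$ itself. For Modus Ponens, concatenate the two lists. For Necessity, if~(\ref{chain}) is valid then so is its image under $E^i$, and $n$ uses of Distribution show that $E^i(\delta_1),\ldots,E^i(\delta_n)$ is a suitable list for $E^i(\varphi)$.
\end{proof}

\begin{definition}[Limit property]
A formula $\psi$ has the {\bf limit property} if, whenever $\Gamma^*\cup\{\psi\}$ is finitely satisfiable, there is a model $M$ with $M\models\Gamma$ and $\sem{M}(\psi)\neq\emptyset$.
\end{definition}

\begin{theorem}[Criterion]
\label{criterion}
Suppose that $I\neq\emptyset$ or, more generally, that valid formulas are derivable. For each formula $\varphi$, the following are equivalent:
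\begin{enumerate}
\item for every $\Gamma$, if $\Gamma\models\varphi$ then $\Gamma\vdash\varphi$;
\item $\neg\varphi$ has the limit property.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{valid} and Proposition~\ref{description}, the hypothesis of the limit property for $\neg\varphi$ means $\Gamma\not\vdash\varphi$. Its conclusion means $\Gamma\not\models\varphi$.
\end{proof}

No true case of Claim~\ref{original} is excluded by the hypothesis of this theorem. Indeed, when $I=\emptyset$ all formulas are invariant, and the derivability of valid formulas is the case $\Gamma=\emptyset$ of the claim. Thus any hypotheses that yield the conclusion of the claim must imply the limit property for the formulas $\neg\varphi$ concerned.

\subsection{A counterexample}

Let {\bf INT} be the restriction of {\bf MPL} to models whose set of worlds is a finite non-empty interval of integers, where $l$ is a successor of $k$ when $l\in\{k,k+1\}$. In morphological terms, these are finite one-dimensional images with structuring element $\{0,1\}$. As in {\bf MPL}, morphisms are the maps that preserve the relation and the truth of propositional variables. A change of signature leaves the worlds and the relation untouched, so {\bf INT} is a stratified institution within the framework.

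\begin{proposition}
\label{counterexample}
{\bf INT} satisfies the hypotheses of Claim~\ref{original} over every signature. However, for $\gamma=\Diamond p\wedge\Diamond\neg p$ and $\bot=p\wedge\neg p$, the formula $\neg\bot$ is invariant, $\{\gamma\}\models\bot$, and $\{\gamma\}\not\vdash\bot$.
\end{proposition}

\begin{proof}
Hypothesis~1 holds by reflexivity. For a set $A$ of propositional variables, let $M_A$ be the model on $\{0\}$ in which exactly the members of $A$ are true. Since every model $M$ is reflexive, $0\mapsto\eta$ is a morphism $M_A\to M$ exactly when $M\models^\eta A$. So every such $A$ is basic, which gives Hypothesis~2. By reflexivity $\psi$ is an instance of itself, and $\psi$ and $\Box\psi$ agree in $M_A$. Hence $Inst(\psi)=\{\psi\}$ gives Hypothesis~3.

The formula $\neg\bot$ is invariant because $\Box\neg\bot$ is valid. The last world of a model has only one successor, so $\gamma$ fails there. Thus $\gamma$ has no model, and $\{\gamma\}\models\bot$.

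Finally, consider the model on $\{0,\ldots,n+1\}$ with $p$ true exactly at the even numbers. Here $\gamma$ holds at $0,\ldots,n$, so $\gamma,\Box\gamma,\ldots,\Box^n\gamma$ all hold at $0$. As $n$ is arbitrary, $\{\gamma\}^*\cup\{\neg\bot\}$ is finitely satisfiable. Proposition~\ref{description} gives $\{\gamma\}\not\vdash\bot$.
\end{proof}

Reading $\Gamma\models\varphi$ state by state would not save the claim. The set $\{\gamma\}^*$ holds at no state of {\bf INT}, since the last world can be reached from every world, and it derives the same formulas as $\{\gamma\}$.

\begin{remark}
The argument of~\cite{AB17} breaks down at Definition~4.16 and Proposition~4.17, which assert that a consistent set extends to a consistent set containing $\psi$ or $\neg\psi$ for each $\psi$. Since Necessity applies to premises, this fails even in $\mathsf{T}$ and $\mathsf{S5}$. There $\{\gamma\}$ is consistent, having a model with two mutually accessible worlds. But adding $p$ yields $\Box p$, adding $\neg p$ yields $\Box\neg p$, and each contradicts $\gamma$. The applications to concrete logics therefore also need another proof.
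\end{remark}

\section{Completeness of the entailment system}
\label{complete}

\subsection{Operators based on structuring elements}
\label{structuring}

We replace the hypotheses of Claim~\ref{original} by the conditions below. Given an ultrafilter $U$ on a set $J$, ``almost all $j$'' means all $j$ in some member of $U$.

\medskip
{\bf Assumption.}
\begin{description}
\item[(S) Structuring elements.] Each model $M$ comes with non-empty sets $B^i_\eta\subseteq\sem{M}$, for $i\in I$ and $\eta\in\sem{M}$, such that $M\models^\eta E^i(\theta)$ if and only if $B^i_\eta\subseteq\sem{M}(\theta)$.
\item[(P) Products.] For each family $(M_j)_{j\in J}$ of models with non-empty sets of states, and each ultrafilter $U$ on $J$, there is a model $M$ such that, up to a bijection, $\sem{M}=\prod_j\sem{M_j}$, $B^i_\eta=\prod_jB^i_{\eta_j}$, and every {\em base} formula $\theta$ satisfies
\begin{equation}
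\label{los}
M\models^\eta\theta\quad\Longleftrightarrow\quad M_j\models^{\eta_j}\theta\ \mbox{ for almost all } j.
\end{equation}
\item[(R) Restrictions.] Let $G$ be the set of states of a model $M$ that satisfy some given set of formulas. If $G\neq\emptyset$ and $B^i_\eta\subseteq G$ for all $i$ and all $\eta\in G$, then there is a model with set of states $G$ which has, at each $\eta\in G$, the same sets $B^i_\eta$ and the same true base formulas as $M$.
\end{description}

\begin{proposition}
\label{examples}
The Assumption holds in {\bf PL}, {\bf FOL}, $\mathsf{T}$, $\mathsf{B}$, $\mathsf{S4}$, $\mathsf{S5}$ and $\mathsf{D}$.
\end{proposition}

\begin{proof}
\begin{description}
\item[PL.] There is nothing to check for (S) and (R). For (P), define the valuation by~(\ref{los}).

\item[Kripke models.] Let $B_\eta$ be the set of successors of $\eta$. For (P), take the Cartesian product of the relations and define the valuation by~(\ref{los}). For (R), restrict the relation and the valuation to $G$. Both constructions preserve reflexivity, symmetry, transitivity and the existence of successors.

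\item[FOL.] Let $B^x_\eta$ be the set of assignments that agree with $\eta$ outside $x$. For (P), take the Cartesian product of the carriers of each sort, interpret functions coordinatewise, and let a predicate hold of a tuple when it holds in almost all coordinates. An assignment in the product is a family of assignments, and two such families agree outside $x$ exactly when they do so in each coordinate. Terms are evaluated coordinatewise, so~(\ref{los}) holds for atoms.

For (R), we show that $G=\sem{M}$, so that $M$ itself will do. Let $\eta'$ be any assignment and $\theta$ one of the formulas defining $G$. Starting from an element of $G$ and changing one variable at a time, we reach in finitely many steps an element of $G$ that agrees with $\eta'$ on the variables of $\theta$. Hence $M\models^{\eta'}\theta$.
\end{description}
\end{proof}

\begin{proposition}[Existence of a model]
\label{existence}
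Under the Assumption, every formula has the limit property.
\end{proposition}

\begin{proof}
Let $\Gamma^*\cup\{\psi\}$ be finitely satisfiable, and let $J$ be the set of its finite subsets. For each $j\in J$, choose a model $M_j$ and a state $\xi_j$ satisfying $j$. The sets $\{j\in J\mid\theta\in j\}$, for $\theta\in\Gamma^*\cup\{\psi\}$, have the finite intersection property, so they belong to an ultrafilter $U$. Let $M$ be given by (P).

We show by induction that~(\ref{los}) holds for all formulas and all states. The Boolean steps hold because $U$ is an ultrafilter. Consider $E^i(\theta)$ at a state $\eta$.
\begin{itemize}
\item Suppose that it holds at $\eta_j$ for almost all $j$. Then each $\eta'\in B^i_\eta$ has $M_j\models^{\eta'_j}\theta$ for these $j$, and so satisfies $\theta$. Hence $M\models^\eta E^i(\theta)$.
\item Otherwise it fails at $\eta_j$ for almost all $j$. Choose $\eta'_j\in B^i_{\eta_j}$ falsifying $\theta$ for these $j$, and choose $\eta'_j\in B^i_{\eta_j}$ arbitrarily for the others. Then $\eta'\in B^i_\eta$ falsifies $\theta$, so $M\not\models^\eta E^i(\theta)$.
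\end{itemize}
By the choice of $U$, the state $\xi=(\xi_j)_j$ therefore satisfies $\Gamma^*\cup\{\psi\}$.

Let $G$ be the set of states of $M$ satisfying $\Gamma^*$. It contains $\xi$. Since $\Gamma^*$ is closed under each $E^i$, we have $B^i_\eta\subseteq G$ for $\eta\in G$. Let $N$ be the model given by (R). By (S) and induction on formulas, each state of $G$ satisfies the same formulas in $N$ as in $M$. Thus $N\models\Gamma$ and $N\models^\xi\psi$.
\end{proof}

\begin{theorem}[Completeness]
\label{completeness}
Suppose that the Assumption holds, and that $I\neq\emptyset$ or, more generally, that valid formulas are derivable. Then, for every set of formulas $\Gamma$ and every formula $\varphi$,
$$\Gamma\models\varphi\quad\Longleftrightarrow\quad\Gamma\vdash\varphi.$$
\end{theorem}

\begin{proof}
Combine soundness, Theorem~\ref{criterion} and Proposition~\ref{existence}.
\end{proof}

\begin{remark}
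Neither (P) nor (R) can be omitted, even under the hypotheses of Claim~\ref{original}. The logic {\bf INT} satisfies (S) and (R), since a non-empty set of worlds closed under successors is an interval. On the other hand, the class of reflexive Kripke models having a world whose only successor is itself satisfies (S) and (P), since a family of such worlds is such a world in the product. The proof of Proposition~\ref{counterexample} applies to this class too, with that world in place of the last one.
\end{remark}

\subsection{Topological and metric models}

The interior operator is not in general given by a structuring element, but two standard devices reduce this case to $\mathsf{S4}$. The first is a form of the finite approximation of McKinsey and Tarski~\cite{MT44}. The second is modelled on Ponomarev's representation of first-countable spaces as open images of metric spaces of sequences~\cite{Pon60}.

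\begin{lemma}
\label{to preorder}
A finite set of formulas that holds at a point of a topological model holds at a world of an $\mathsf{S4}$ model.
\end{lemma}

\begin{proof}
Let $M$ be the topological model. Write $\Diamond$ as $\neg\Box\neg$, and let $\Delta$ be the finite set of subformulas of the given formulas. Put $x\leq y$ when every formula $\Box\theta\in\Delta$ true at $x$ is true at $y$. This is a preorder. The set $B_x=\{y\mid x\leq y\}$ contains $x$ and is open, being a finite intersection of sets $\sem{M}(\Box\theta)$. For $\Box\theta\in\Delta$ we have
$$M\models^x\Box\theta\quad\Longleftrightarrow\quad B_x\subseteq\sem{M}(\theta).$$
Indeed, the left side gives $B_x\subseteq\sem{M}(\Box\theta)\subseteq\sem{M}(\theta)$, and the converse holds because $B_x$ is an open neighbourhood of $x$. By induction, the Kripke model with relation $\leq$ and the valuation of $M$ agrees with $M$ on $\Delta$ at every point.
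\end{proof}

\begin{lemma}
\label{to metric}
For each $\mathsf{S4}$ model $N$, there are a metric model $M$ and a surjection $f:\sem{M}\to\sem{N}$ such that $x$ and $f(x)$ satisfy the same formulas for every $x$.
\end{lemma}

\begin{proof}
Let $\leq$ be the preorder of $N$. The points of $M$ are the eventually constant sequences $x_0\leq x_1\leq\cdots$ of worlds. Two distinct sequences are at distance $2^{-n}$, where $n$ is the first index at which they differ. Let $f(x)$ be the final value of $x$, and let a propositional variable hold at $x$ when it holds at $f(x)$. The constant sequences show that $f$ is surjective.

The open ball $V_n(x)$ of radius $2^{-n}$ consists of the points beginning with $x_0,\ldots,x_n$. If $x$ is constant from index $n$ on, then
$$f(V_n(x))=\{w\mid f(x)\leq w\}.$$
Here $\subseteq$ follows from transitivity, and $\supseteq$ is witnessed by $(x_0,\ldots,x_n,w,w,\ldots)$. Now $\Box\theta$ holds at $x$ exactly when $\theta$ holds throughout $V_n(x)$ for some such $n$. The result follows by induction on formulas.
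\end{proof}

\begin{corollary}
\label{all logics}
In {\bf PL}, {\bf FOL}, $\mathsf{T}$, $\mathsf{B}$, $\mathsf{S4}$, $\mathsf{S5}$, $\mathsf{D}$, {\bf TMPL} and {\bf MMPL}, over any signature, $\Gamma\models\varphi$ is equivalent to $\Gamma\vdash\varphi$ for all $\Gamma$ and $\varphi$.
\end{corollary}

\begin{proof}
For all but the last two logics, apply Lemma~\ref{valid}, Proposition~\ref{examples} and Theorem~\ref{completeness}. For these two, by Theorem~\ref{criterion} it suffices to check the limit property. A metric model is also a topological model. So if $\Gamma^*\cup\{\psi\}$ is finitely satisfiable in either logic, Lemma~\ref{to preorder} makes it finitely satisfiable in $\mathsf{S4}$. Proposition~\ref{existence} gives an $\mathsf{S4}$ model of $\Gamma$ with a world satisfying $\psi$. Lemma~\ref{to metric} turns it into a metric, hence topological, model of $\Gamma$ with a point satisfying $\psi$.
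\end{proof}

This contains Corollary~4.21 of~\cite{AB17}, where the conclusion has to be closed in {\bf FOL} and a tautology in the modal logics. The additional axioms used there for $\mathsf{B}$, $\mathsf{S4}$ and $\mathsf{S5}$ are valid in the corresponding models, so by Lemma~\ref{valid} they do not change $\vdash$. The logic $\mathsf{D}$ was excluded there by Hypothesis~1 of Claim~\ref{original}. For metric semantics, Kremer~\cite{Kre13} proved the deeper result that the usual calculus for $\mathsf{S4}$, in a countable language, is strongly complete over each fixed dense-in-itself metric space. Our argument can be short because {\bf MMPL} allows the space to depend on $\Gamma$ and $\varphi$.

\section{Conclusion}

The hypotheses on basic models in~\cite{AB17} do not imply completeness. In the modal case they are met as soon as all models are reflexive and the one-point models are available, whereas completeness depends on the existence of limits of models. As soon as there is one pair of operators, the limit property is exactly what is needed. It follows from one product and one restriction under the Assumption of Section~\ref{structuring}, and it transfers to topological and metric models. The resulting proof uses no basic models, no invariant formulas and no maximal consistent sets of formulas.

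Two questions are left aside. One is to find comparably simple abstract conditions for a calculus whose side conditions are syntactic, where Lemma~\ref{valid} would no longer be immediate. The other, raised in~\cite{AB17}, is completeness in the fuzzy setting.

\end{document}
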